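# Stationarity of Intrinsic Neural Fields: A Short Proof from Poisson's Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic neural fields represent a function on a manifold by feeding Laplace-Beltrami eigenfunctions to a multilayer perceptron. Koestler et al. proved that the resulting neural tangent kernel is stationary on spheres and closed curves. Their proof relies on the addition theorem for spherical harmonics, Gegenbauer expansions, strict positive definiteness of the tangent kernel, and Schoenberg's theorem. We give a proof that needs none of these and uses neither representation theory nor Mercer's theorem. Its main tool is Poisson's integral formula for the ball. Expanding the formula by the binomial series diagonalizes the kernel, and inserting it into Parseval's identity gives convergence. The argument covers every dimension, every depth, and every Lipschitz activation.

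## 1 Introduction

The neural tangent kernel (NTK) [6] describes how a wide network interpolates its training data. If the kernel is stationary, all locations are treated alike. Tancik et al. [10] obtained stationarity in Euclidean space from Fourier features. Koestler et al. [8, Thm. 1] obtained it on spheres and closed curves from eigenfunctions of the Laplace-Beltrami operator (LBO).

Their theorem has an easy half and a hard half. By symmetry, the kernel on the sphere is a function of $t=\langle \mathbf p,\mathbf q\rangle$. The hard half is to turn this into a convergent eigenfunction expansion with a single non-negative coefficient per eigenvalue. This step is usually delegated to the theory of zonal harmonics.

We observe that the Poisson kernel does this work directly. Up to a factor it equals $(1-st)^{-(n+1)/2}$, so it is a generating function for the monomials $t^m$. Since it acts as a scalar on every eigenspace, so does each monomial, and hence every continuous function of $t$. Our **contributions** are:

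- We give a **short, self-contained proof** of the stationarity theorem, in which Poisson's formula yields both the diagonalization and the convergence.
- We treat **all spheres, including the circle, by one calculation**, and show that the expansion converges absolutely and uniformly.

Section 3 fixes the setting, and Section 4 contains the theorem and its proof. Section 5 compares the proof with the known routes. The two classical facts that we use about harmonic polynomials are proved in the supplementary material.

## 2 Related Work

We discuss only work that bears on the proof. General accounts are given by Dai and Xu [3] for spherical harmonics and by Axler et al. [1] for harmonic functions.

*Symmetry of Tangent Kernels.* It is well known that the NTK is invariant under orthogonal maps and that spherical harmonics diagonalize it for inputs on a sphere, see Geifman et al. [4]. Jin and Wu [7] recently extended the invariance to kernels that involve differential operators. Our Step 1 is standard. It combines the change of basis in [3, Lem. 1.2.3, 1.2.5] with an induction over layers like that of [8, Lem. 1], and adds a check of continuity.

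*Invariant Kernels on Spheres.* The Funk–Hecke formula [5], [3, Thm. 1.2.9] says that a function of $\langle\mathbf p,\mathbf q\rangle$ acts as a scalar on each space of spherical harmonics. Schoenberg [9] characterized the positive semidefinite kernels of this form. Yaglom [11] treated homogeneous spaces by representation theory, see also Azangulov et al. [2]. Our Steps 2 and 3 reprove the parts of these results that are needed. We borrow the passage from polynomials to continuous functions from the proof in [3, Thm. 1.2.9], and the use of Abel summation for convergence from Schoenberg.

*The Poisson Kernel.* Expanding the Poisson kernel in powers of the radius $r$ is classical and produces the zonal harmonics [1, Ch. 5]. We expand it in $s=2r/(1+r^2)$, which produces plain monomials. We have not seen the Funk–Hecke formula derived in this way, although so short an argument may exist in the older literature.

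## 3 Background

Let $\mathcal M$ be a closed connected manifold. Its LBO has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\dots$, and we fix any real orthonormal basis of associated eigenfunctions $\phi_0,\phi_1,\dots$

### 3.1 The Neural Tangent Kernel

Like [8], we work in the setting of Jacot et al. [6]. A multilayer perceptron (MLP) $f_\theta$ on $\mathbb R^d$ has depth $L\geq 1$, a Lipschitz activation $\sigma$, a bias scale $\beta>0$, and Gaussian initial parameters. For each output coordinate, its NTK is the infinite-width limit, in probability, of $\langle\nabla_\theta f_\theta(\mathbf x),\nabla_\theta f_\theta(\mathbf y)\rangle$. As a limit of Gram kernels, it is positive semidefinite.

By [6, Thm. 1], this limit is the kernel $\Theta^{(L)}$ given at $(\mathbf x,\mathbf y)$ by

$$
\begin{aligned}
\Theta^{(1)}=\Sigma^{(1)}&=\tfrac1d\langle\mathbf x,\mathbf y\rangle+\beta^2,\\
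\Sigma^{(j+1)}&=\mathbb E[\sigma(u)\sigma(v)]+\beta^2,\\
\Theta^{(j+1)}&=\Theta^{(j)}\,\mathbb E[\sigma'(u)\sigma'(v)]+\Sigma^{(j+1)}.
\end{aligned}\tag{1}
$$

Here $(u,v)$ is a centered Gaussian pair with variances $\Sigma^{(j)}(\mathbf x,\mathbf x)$, $\Sigma^{(j)}(\mathbf y,\mathbf y)$ and covariance $\Sigma^{(j)}(\mathbf x,\mathbf y)$.

### 3.2 The Laplace-Beltrami Operator on the Sphere

Let $n\ge1$ and give $\mathbb S^n\subset\mathbb R^{n+1}$ its uniform probability measure. Another normalization would multiply all $\phi_i$ by one constant, which does not affect the theorem.

The eigenspaces of the LBO are the spaces $\mathbf H_l$, $l\ge0$, of homogeneous harmonic polynomials of degree $l$, restricted to $\mathbb S^n$. The eigenvalue on $\mathbf H_l$ is $l(l+n-1)$. Poisson's formula recovers such a polynomial at the interior point $r\mathbf p$ from its boundary values. For $\phi\in\mathbf H_l$, $\mathbf p\in\mathbb S^n$ and $|r|<1$, it reads

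$$
\int P_r(\langle\mathbf p,\mathbf q\rangle)\,\phi(\mathbf q)\,\mathrm d\mathbf q=r^l\phi(\mathbf p),
\qquad
P_r(t)=\frac{1-r^2}{(1+r^2-2rt)^{\nu}},\quad \nu=\frac{n+1}2.\tag{2}
$$

The kernel $P_r$ is positive, and the case $l=0$ shows that it has integral one. Section A.2 proves both (2) and the description of the eigenspaces.

## 4 Stationarity of Intrinsic Neural Fields

**Definition 1 (Embedding and composed NTK [8]).** Let $a_1,\dots,a_d\ge0$, put $a_i=0$ for $i>d$, and assume that $\lambda_i=\lambda_j$ implies $a_i=a_j$ for all $i,j\ge1$. The embedding and the composed NTK are

$$
\gamma(\mathbf p)=(a_1\phi_1(\mathbf p),\dots,a_d\phi_d(\mathbf p)),\qquad
k_{\mathrm{NTK}}(\mathbf p,\mathbf q)=\Theta^{(L)}(\gamma(\mathbf p),\gamma(\mathbf q)).
$$

The embedding thus uses whole eigenspaces. This convention and the connectedness of $\mathcal M$ are both implicit in [8], whose proof sums over complete eigenspaces and identifies every closed 1-manifold with a circle. Section 5 shows that neither can be dropped.

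### 4.1 Theory

*Stationarity on Manifolds.* Following [8, Eqn. 4], a kernel $k$ is **stationary** if there is a function $\hat k\ge0$ such that

$$
k(\mathbf p,\mathbf q)=\sum_{i\ge0}\hat k(\lambda_i)\,\phi_i(\mathbf p)\phi_i(\mathbf q)\qquad\text{for all }\mathbf p,\mathbf q\in\mathcal M.\tag{3}
$$

**Theorem 1 (Koestler et al. [8]).** *If $\mathcal M$ is $\mathbb S^n$ or a closed 1-manifold, then $k_{\mathrm{NTK}}$ is stationary for every embedding as in Definition 1. Moreover, the series (3) converges absolutely and uniformly.*

*Proof.* A closed 1-manifold is a rescaled copy of $\mathbb S^1$ (Section A.1), so let $\mathcal M=\mathbb S^n$. Call a kernel *zonal* if it is a continuous function of $t=\langle\mathbf p,\mathbf q\rangle\in[-1,1]$.

**Step 1: The kernel is zonal.** Put

$$
Z_l(\mathbf p,\mathbf q)=\sum_{\phi_i\in\mathbf H_l}\phi_i(\mathbf p)\phi_i(\mathbf q).
$$

This sum is the same for all orthonormal bases of $\mathbf H_l$. For an orthogonal matrix $R$, the functions $\phi_i\circ R$ form such a basis, so $Z_l(R\mathbf p,R\mathbf q)=Z_l(\mathbf p,\mathbf q)$. Moving $(\mathbf p,\mathbf q)$ to $(\mathbf e_1,\,t\mathbf e_1+\sqrt{1-t^2}\,\mathbf e_2)$ shows that $Z_l$ is zonal.

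Now evaluate (1) at $(\gamma(\mathbf p),\gamma(\mathbf q))$. The inner product $\langle\gamma(\mathbf p),\gamma(\mathbf q)\rangle$ is a finite linear combination of the $Z_l$, so $\Sigma^{(1)}=\Theta^{(1)}$ is zonal. If $\Sigma^{(j)}$ is zonal, then $u$ and $v$ have one fixed variance $\tau^2\ge\beta^2$, and their correlation $\rho$ is a continuous function of $t$. With independent standard Gaussians $X,Y$,

$$
\mathbb E[g(u)g(v)]=\mathbb E\Big[g(\tau X)\,g\big(\tau\rho X+\tau\sqrt{1-\rho^2}\,Y\big)\Big].
$$

For bounded continuous $g$, this is continuous in $\rho$ by dominated convergence. The same then holds for $g=\sigma$ and $g=\sigma'$: both are limits of such functions in $L^2(\mathcal N(0,\tau^2))$, and by Cauchy–Schwarz the expectations converge uniformly in $\rho$. Induction on $j$ gives $k_{\mathrm{NTK}}(\mathbf p,\mathbf q)=\kappa(\langle\mathbf p,\mathbf q\rangle)$ with $\kappa$ continuous.

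**Step 2: The kernel acts on each eigenspace as a non-negative scalar.** Substitute $s=2r/(1+r^2)$, that is, $r=s/(1+\sqrt{1-s^2})$ with $|s|<1$. The binomial series gives, uniformly in $t\in[-1,1]$,

$$
\frac{(1+r^2)^\nu}{1-r^2}\,P_r(t)=(1-st)^{-\nu}=\sum_{m\ge0}b_m s^mt^m,
\qquad b_m=\frac{\nu(\nu+1)\cdots(\nu+m-1)}{m!}>0.
$$

For $\phi\in\mathbf H_l$, Poisson's formula (2) therefore becomes

$$
\sum_{m\ge0}b_ms^m\int\langle\mathbf p,\mathbf q\rangle^m\phi(\mathbf q)\,\mathrm d\mathbf q
=\frac{r^l(1+r^2)^\nu}{1-r^2}\,\phi(\mathbf p).
$$

The fraction on the right is analytic in $s$ and involves neither $\phi$ nor $\mathbf p$. Comparing coefficients of $s^m$ shows that, for each monomial $g(t)=t^m$, there is a number $c_l(g)$ with

$$
\int g(\langle\mathbf p,\mathbf q\rangle)\,\phi(\mathbf q)\,\mathrm d\mathbf q=c_l(g)\,\phi(\mathbf p)
\qquad\text{for all }\phi\in\mathbf H_l,\ \mathbf p\in\mathbb S^n.\tag{4}
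$$

Property (4) passes to linear combinations. It also passes to uniform limits, because fixing one pair with $\phi(\mathbf p)\ne0$ shows that the numbers $c_l(g)$ converge. By the Weierstrass approximation theorem, (4) holds for $g=\kappa$.

Write $c_l=c_l(\kappa)$. For $\phi\in\mathbf H_l$ of norm one, (4) gives

$$
c_l=\iint k_{\mathrm{NTK}}(\mathbf p,\mathbf q)\,\phi(\mathbf p)\phi(\mathbf q)\,\mathrm d\mathbf p\,\mathrm d\mathbf q\ \ge0,
$$

since the integral is a limit of Riemann sums that are non-negative by positive semidefiniteness.

**Step 3: The expansion converges.** Fix $\mathbf p$ and $0<r<1$. By (2) and (4), the coefficients of $P_r(\langle\mathbf p,\cdot\rangle)$ and $k_{\mathrm{NTK}}(\mathbf p,\cdot)$ along $\phi_i\in\mathbf H_l$ are $r^l\phi_i(\mathbf p)$ and $c_l\phi_i(\mathbf p)$. By Step 1, the number $z_l=Z_l(\mathbf p,\mathbf p)$ does not depend on $\mathbf p$. Parseval's identity yields

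$$
\sum_{l\ge0}r^lc_lz_l=\int P_r(\langle\mathbf p,\mathbf q\rangle)\,k_{\mathrm{NTK}}(\mathbf p,\mathbf q)\,\mathrm d\mathbf q\ \le\ \max\kappa .
$$

All terms are non-negative, so letting $r\uparrow1$ gives $\sum_lc_lz_l<\infty$. By Cauchy–Schwarz, $\sum_{\phi_i\in\mathbf H_l}|\phi_i(\mathbf p)\phi_i(\mathbf q)|\le z_l$. Hence the series (3) with $\hat k(l(l+n-1))=c_l$ converges absolutely and uniformly. For each $\mathbf p$, its sum and $k_{\mathrm{NTK}}(\mathbf p,\cdot)$ are continuous functions with the same coefficients, so they are equal. ∎

## 5 Comparison and Examples

*Comparison with Known Proofs.* The only published proof of Theorem 1 that we know is the original one. A stronger baseline is the textbook route, which performs Step 1 and then quotes the Funk–Hecke formula (or irreducibility of $\mathbf H_l$ with Schur's lemma) and Mercer's theorem. Table 1 lists what each route needs.

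**Table 1.** Ingredients of the three proofs. All of them use (1) and the description of the eigenspaces.

| Task | Koestler et al. [8] | Textbook route | This proof |
|---|---|---|---|
| Kernel is zonal | Constant norm of $\gamma$, layer induction, addition theorem | Symmetry, layer induction | Symmetry, layer induction |
| One scalar per eigenspace | Gegenbauer expansion, addition theorem | Funk–Hecke, or irreducibility and Schur | Binomial series in (2), Weierstrass |
| Scalars are non-negative | Strict positivity [6, Prop. 2] extended to scaled spheres, Schoenberg | Gram kernel | Gram kernel |
| Series converges | Schoenberg | Mercer | Parseval with (2) |

The results quoted on the textbook route contain the hard half of the theorem. The usual proofs of Funk–Hecke and of irreducibility first compute the zonal harmonic of each degree or show that it is unique. Mercer's theorem then needs an unrelated argument of its own. Steps 2 and 3 replace both developments by two uses of one formula, whose proof (Section A.2) does not involve zonal harmonics.

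The circle also needs no special treatment, whereas the addition formula used in [8] contains a division by $n-1$.

*Ablation of the Conventions.* Take $L=2$ and $\sigma(x)=\max(x,0)$. Then (1) gives $k_{\mathrm{NTK}}(\mathbf p,\mathbf p)=\|\gamma(\mathbf p)\|^2/d+2\beta^2$.

First, split an eigenspace of $\mathbb S^1$ by taking $d=1$ and $\gamma(\vartheta)=\cos\vartheta$. The diagonal of the kernel is $\cos^2\vartheta+2\beta^2$. Every kernel of the form (3) on the circle has a constant diagonal, so this one is not stationary.

Second, let $\mathcal M$ consist of two circles, and let $\mathbf p$ and $\mathbf q$ lie on different ones. Each eigenspace has an orthonormal basis of functions supported on single circles. Hence $\langle\gamma(\mathbf p),\gamma(\mathbf q)\rangle=0$, and every kernel of the form (3) vanishes at $(\mathbf p,\mathbf q)$. However, (1) gives $k_{\mathrm{NTK}}(\mathbf p,\mathbf q)\ge\beta^2>0$.

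## 6 Conclusion

*Discussion.* Steps 2 and 3 use only that the kernel is zonal and positive semidefinite, so they apply to any architecture whose kernel has these properties. They do depend on the explicit Poisson kernel of the ball. Some such restriction is expected, since [8] reports that stationarity fails on general surfaces.

*Conclusion.* We have reproved the stationarity theorem for intrinsic neural fields from symmetry and Poisson's formula. The remaining tools are the binomial series, Weierstrass approximation, and Parseval's identity.

# Supplementary Material

## A Theory

We spell out the reduction of curves to the circle (Section A.1) and prove the facts stated in Section 3.2 (Section A.2). These arguments are standard. The first is also used in [8], and the others follow [1, Chs. 1 and 5].

### A.1 Closed 1-Manifolds

Let $\mathcal M$ be closed, connected, one-dimensional and of length $\Lambda$. Arc length $x$ defines a bijection $\iota:\mathcal M\to\mathbb S^1$, $x\mapsto(\cos(2\pi x/\Lambda),\sin(2\pi x/\Lambda))$, and the LBO is $-\mathrm d^2/\mathrm dx^2$. Thus $\phi_i=\Lambda^{-1/2}\,\psi_i\circ\iota$ for an orthonormal eigenbasis $(\psi_i)$ of $\mathbb S^1$, and the eigenvalues are those of $\mathbb S^1$ multiplied by $(2\pi/\Lambda)^2$. Absorbing these constants into $a_i$ and $\hat k$ turns Theorem 1 for $\mathcal M$ into Theorem 1 for $\mathbb S^1$.

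### A.2 Harmonic Polynomials

*Poisson's Formula.* For $\|\mathbf x\|<1$ and $\mathbf q\in\mathbb S^n$, put $\mathbf y=\mathbf x-\mathbf q$ and

$$
P(\mathbf x,\mathbf q)=\frac{1-\|\mathbf x\|^2}{\|\mathbf x-\mathbf q\|^{n+1}}
=-\|\mathbf y\|^{1-n}-2\langle\mathbf y,\mathbf q\rangle\|\mathbf y\|^{-1-n}.
$$

The first term is harmonic in $\mathbf x$. So is the second, being a multiple of a directional derivative of $\|\mathbf y\|^{1-n}$, or of $\log\|\mathbf y\|$ if $n=1$. Hence $Pf(\mathbf x)=\int P(\mathbf x,\mathbf q)f(\mathbf q)\,\mathrm d\mathbf q$ is harmonic in the open ball for every continuous $f$. The function $P1$ is also radial, so by the maximum principle it is the constant $P1(0)=1$.

The kernel $P$ is positive, and as $\mathbf x\to\mathbf p\in\mathbb S^n$ it tends to zero uniformly for $\mathbf q$ outside any neighborhood of $\mathbf p$. Therefore $Pf(\mathbf x)\to f(\mathbf p)$. If $f$ is a harmonic polynomial, then $Pf-f$ is harmonic with zero boundary values, so it vanishes. Taking $f$ homogeneous of degree $l$ and $\mathbf x=r\mathbf p$ gives (2). ∎

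*The Eigenspaces.* In polar coordinates, the Euclidean Laplacian is $\Delta=\partial_r^2+\frac nr\partial_r-r^{-2}\triangle_{\mathbb S^n}$, where $\triangle_{\mathbb S^n}$ is the non-negative LBO. Applying it to $r^l\phi$ shows that each $\phi\in\mathbf H_l$ has eigenvalue $l(l+n-1)$. These numbers are distinct, and eigenfunctions with distinct eigenvalues are orthogonal. So the $\mathbf H_l$ are all the eigenspaces, provided that their span is dense in $L^2(\mathbb S^n)$.

The linear map $g\mapsto\Delta\big((1-\|\mathbf x\|^2)g\big)$ sends the space of polynomials of degree at most $m$ to itself. It is injective by the maximum principle, and hence onto. For every polynomial $f$, there is therefore a polynomial $g$ such that $f-(1-\|\mathbf x\|^2)g$ is harmonic. This polynomial equals $f$ on the sphere, and its homogeneous parts are harmonic. The span of the $\mathbf H_l$ thus contains the restrictions of all polynomials, and it is dense by the Stone–Weierstrass theorem. ∎
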